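\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\def\Out{{\rm Out}}
\def\In{{\rm In}}
\def\supp{{\rm supp}\,}
\def\codim{{\rm codim}\,}
\def\QQ{\mathbb{Q}}
\def\ZZ{\mathbb{Z}}
\def\Cp{\mathsf{C}}

\begin{document}
\title{A Sharp $4/3$ Law for Error Detection versus Error Correction in Unit-Capacity Networks with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear network code that corrects $c$ errors also detects $2c$ errors, but a nonlinear one need not. We ask how much of this loss remains when the best code is chosen for each task. We consider deterministic zero-error codes of unbounded length on a network with one source, one sink and unit-capacity edges. Cycles are allowed, and the set of corrupted edges is fixed for the duration of a code. We prove that the capacity for detecting $\lfloor 4c/3\rfloor$ errors is never below the capacity for correcting $c$ errors. For every $c\ge1$ we give a network in which this fails for $\lceil 4c/3\rceil+1$ errors, so the constant $4/3$ is optimal. We also give a necessary and sufficient condition on the topology for the network Singleton bound to hold for all codes. Whenever the bound fails, the capacity exceeds it by at least one. This determines the capacity for correcting one error in every such network. For detecting any number of errors below the min-cut, we determine the excess over the Singleton bound to within a factor of two.
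\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} an acyclic network with unit-capacity edges and min-cut $\lambda>2c$, the capacity for correcting $c$ errors is $\lambda-2c$. Yeung and Cai \cite{YC} proved this Singleton bound for all codes and attained it with linear codes; see also \cite{YYN}. For a linear code, correcting $c$ errors and detecting $2c$ errors are the same property. Yang {\em et al.} \cite{YYZ} found that they differ for nonlinear codes, and gave a code that corrects one error but cannot detect two.

Chen and Yeung \cite{CY} studied the correction distance $d_0^{\min}$ and the detection distance $d_1^{\min}$ of an arbitrary code and proved that
\begin{equation}\label{CYbound}
d_1^{\min}\ge\lfloor d_0^{\min}/2\rfloor+1 .
\end{equation}
They asked when the distances coincide, how they depend on the topology, and how erasures fit in. These results concern one given code, which may simply be a poor detector. They do not tell us whether a network can force detection to be poor at a rate where correction is possible.

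In an acyclic network with long codes it cannot. With cycles the situation changes: Kim {\em et al.} \cite{KHEA} found the correction capacity of the two-node network with feedback edges, and it can exceed $\lambda-2c$. Nonlinear codes are also known to help in acyclic networks with unequal capacities, corrupted nodes or restricted adversaries \cite{KHEA,YHH,KTT,BKR}. To our knowledge, the capacity of a general unit-capacity network with cycles has not been determined even for one error.

We take up the questions of \cite{CY} for optimal codes on such networks, with one source, one sink, and a set of corrupted edges that does not change during a code. Let $\Cp(c,c')$ be the zero-error capacity for correcting $c$ errors while detecting $c+c'$. There are three results.
\begin{enumerate}
\item Every network satisfies
\[
\Cp(0,\lfloor 4c/3\rfloor)\ge \Cp(c,0),
\]
and for each $c\ge1$ some network has $\Cp(0,\lceil 4c/3\rceil+1)<\Cp(c,0)$ (Theorems~\ref{law} and~\ref{sharp}). The guaranteed ratio of detectable to correctable errors is thus $4/3$ for optimal codes. This compares with $2$ for linear codes and $1$ in \eqref{CYbound}.
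\item Let $1\le k=2c+c'<\lambda$. If some minimum cut contains $k$ edges from which none of its other edges can be reached, then $\Cp(c,c')=\lambda-k$. Otherwise $\Cp(c,c')\ge\lambda-k+1$. The capacity for $k$ erasures is $\lambda-k$ in both cases (Theorem~\ref{dichotomy}).
\item For $d<\lambda$, a cut parameter gives the excess $\Cp(0,d)-(\lambda-d)$ to within a factor of two (Theorem~\ref{half}).
\end{enumerate}

Our codes are linear over the integers, and each node also reports the inner products of its inputs. Such second-moment checks come from the polytope codes of Kosut {\em et al.} \cite{KTT}; see also \cite{FKW}. We add a lemma that merges codes designed for different error patterns, and a method for turning the failure of such a design into an attack on every code.

Section~\ref{model} sets up the model and Section~\ref{upper} proves upper bounds. Section~\ref{coding} contains the coding lemma. The second and third results are proved in Section~\ref{topology} and the first in Section~\ref{relation}. Section~\ref{toy} gives a small example, and Section~\ref{end} concludes.

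\section{Networks with Cycles as Generalized Network Channels}\label{model}
Let $G=(V,E)$ be a finite directed multigraph without loops, with a source $s$ and a sink $t\ne s$. We write $\In(v)$ and $\Out(v)$ for the edges entering and leaving $v$, and $\In(S)=\bigcup_{v\in S}\In(v)$. A \emph{path} is a directed walk with no repeated edge; it may pass through $s$ and $t$. Every walk contains a path with the same first and last edges. For $I,O\subseteq E$, an \emph{$I$--$O$ path} has its first edge in $I$ and its last edge in $O$. A \emph{cut} is a set of edges meeting all paths from $s$ to $t$, and $\lambda$ is the least size of a cut. For $A\subseteq E$, let $W_A$ consist of $t$ and all nodes with a path to $t$ avoiding $A$.

Fix a field $\mathbb F_q$. A \emph{code of length $n$} has a message set $\mathcal C$ and a schedule, which is a sequence of edges containing each edge $n$ times. At each step, the tail of the scheduled edge sends one symbol of $\mathbb F_q$. This symbol is a function of the symbols that the tail has received so far, and also of the message if the tail is $s$. The \emph{rate} is $n^{-1}\log_q|\mathcal C|$.

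An \emph{error} $z\in(\mathbb F_q^n)^E$ is added to the transmitted symbols. Its weight $w(z)$ is the size of $\supp z=\{e:z_e\ne0\}$. Let $F(x,z)$ be the list of symbols received by $t$ in the execution with message $x$ and error $z$. This is a generalized network channel in the sense of \cite{CY}. As there, put $\Phi(x,c)=\{F(x,z):w(z)\le c\}$. A \emph{confusion} is a pair $(x,z),(x',z')$ with $x\ne x'$ and $F(x,z)=F(x',z')$.

\begin{definition}[Capacities]
A code is $(c,c')$ \emph{joint error-correcting} if $\Phi(x,c)\cap\Phi(x',c+c')=\emptyset$ for all $x\ne x'$. The supremum of the rates of such codes is $\Cp(c,c')$. A code \emph{corrects $k$ erasures} if it has no confusion with $|\supp z\cup\supp z'|\le k$. The supremum of the rates of such codes is $\Cp_{\rm er}(k)$.
\end{definition}

The distance $d_1^{\min}$ is the least $d$ such that $\Phi(x,0)$ meets $\Phi(x',d)$ for some $x\ne x'$. The distance $d_0^{\min}$ is the least $d$ such that $\Phi(x,\lfloor d/2\rfloor)$ meets $\Phi(x',\lceil d/2\rceil)$ for some $x\ne x'$. For an integer $1\le R\le\lambda$, the \emph{optimal detection distance} is
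\[
d_1^*(R)=\max\{d:\Cp(0,d-1)\ge R\}.
\]

\begin{definition}[Closed Set]
A \emph{closed $k$-set} is a set $A$ of $k$ edges such that, for some $K$ disjoint from $A$, the set $A\cup K$ is a minimum cut and there is no $A$--$K$ path.
\end{definition}

In an acyclic network, the last $k$ edges of any minimum cut in a topological order form a closed $k$-set.

\section{Upper Bounds}\label{upper}
Call $(A,J,K)$ a \emph{separating triple} if the three edge sets are disjoint, their union is a cut, and every $A$--$K$ path meets $J$. The next lemma adapts \cite[Lemmas 4 and 5]{KHEA} to networks with cycles.

\begin{lemma}\label{triple}
Let $(A,J,K)$ be a separating triple and let $A=A_1\sqcup A_2$. Every code of rate greater than $|K|$ has a confusion with $\supp z\subseteq A_1\cup J$ and $\supp z'\subseteq A_2\cup J$. In particular, it has $d_0^{\min}\le|A|+2|J|$.
\end{lemma}
\begin{IEEEproof}
In the \emph{reference execution} of a message, the edges of $J$ deliver zeros and there are no other errors. By counting, two messages $x\ne x'$ have reference executions that agree on $K$.

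Run $x$ and $x'$ side by side, with $J$ again delivering zeros. On $A_1$, let the first execution deliver the symbols sent in the second. On $A_2$, let the second deliver the symbols sent in the first. By induction on the schedule, the edges that cannot be reached from $A$ in $G-J$ behave as in the reference executions. These include $K$. Hence the two executions deliver the same symbols on the cut $A\cup J\cup K$. By another induction, every node that reaches $t$ avoiding this cut receives the same symbols in both. For the last assertion, split $A$ evenly.
\end{IEEEproof}

Partitioning a minimum cut into $J$ and $K$, with $A=\emptyset$, gives
\begin{equation}\label{erasure}
\Cp(c,0)\le\Cp_{\rm er}(c)\le\lambda-c\qquad(0\le c\le\lambda).
\end{equation}

\begin{definition}[Blocking Pair]
Let $A,K\subseteq E$. An edge is \emph{live} if it is both the last edge of a path from $s$ avoiding $K$ and the first edge of a path to $t$ avoiding $A$. The pair $(A,K)$ is \emph{blocking} if the live edges, with their directions ignored, do not connect $s$ to $t$. Let $\beta_d$ be the least $|K|$ over blocking pairs with $|A|\le d$.
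\end{definition}

The set $K$ may contain feedback edges. The idea of making two messages agree on such edges appears in \cite{KHEA,YHH}.

\begin{lemma}\label{blocking}
$\Cp(0,d)\le\beta_d$.
\end{lemma}
\begin{IEEEproof}
Let $(A,K)$ be blocking, and take a code of rate greater than $|K|$. The error-free executions of some $x\ne x'$ agree on $K$. By induction they agree on every edge that is not the last edge of a path from $s$ avoiding $K$.

Let $S$ be the component of $s$ in the undirected graph of live edges. Send $x$. Let each edge of $A$ deliver its error-free symbols for $x$ if its head is in $S$, and those for $x'$ otherwise. We claim that the nodes of $W_A\cap S$ receive their error-free symbols for $x$, and the nodes of $W_A\setminus S$ those for $x'$.

An edge outside $A$ with its head in $W_A$ has its tail in $W_A$. If its ends are on the same side of $S$, it delivers the claimed symbols by induction. Otherwise it is not live, so its symbols for $x$ and $x'$ coincide and the induction again applies. Since $t\notin S$, the sink receives $F(x',0)$.
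\end{IEEEproof}

As $\beta_\lambda=0$, we have $d_1^*(R)\le\lambda$.

\begin{lemma}\label{closed}
For $1\le k<\lambda$ we have $\beta_k\ge\lambda-k$, with equality if and only if there is a closed $k$-set.
\end{lemma}
\begin{IEEEproof}
If $(A,K)$ is blocking then $A\cup K$ is a cut, since a path from $s$ to $t$ avoiding it would consist of live edges. This gives the inequality. Equality requires $A\sqcup K$ to be a minimum cut with $|A|=k$. It remains to show that such a pair is blocking exactly when there is no $A$--$K$ path.

Let $S_0$ be the set of nodes reached from $s$ avoiding the cut, and $T_0$ the set of nodes that reach $t$ avoiding it. These sets are disjoint, and each edge of the cut goes from $S_0$ to $T_0$.

Suppose there is an $A$--$K$ path, and take a shortest one. Its inner edges avoid the cut and are live. The edges of a cut-avoiding path from $s$ to the tail of its last edge are also live. So are those of a cut-avoiding path from the head of its first edge to $t$. Together they connect $s$ to $t$.

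Suppose there is no $A$--$K$ path. Then one of the two paths that make an edge live must avoid the cut. So each live edge lies within $S_0$ or within $T_0$, and the pair is blocking.
\end{IEEEproof}

\begin{remark}\label{errlin}
Error-linear codes \cite{CY} obey the Singleton bound in every network. Suppose $F(x,z)=F(x,0)+\eta(z)$ with $\eta$ a homomorphism into an abelian group. Let $A\sqcup K$ be a minimum cut with $|A|=2c+c'$, and fix a message $x_0$. For each $x$, some $z_x$ supported on the cut gives $F(x_0,z_x)=F(x,0)$. If the rate exceeds $|K|$, two of the $z_x$ agree on $K$. Splitting their difference into parts of weights at most $c$ and $c+c'$ gives a confusion.
\end{remark}

\section{A Coding Lemma}\label{coding}
\subsection{Linked Error Patterns}
A set $A\subseteq E$ is \emph{linked} if there are $|A|$ edge-disjoint $A$--$\In(t)$ paths. The heads of its edges then lie in $W_A$. The following reduction is familiar for linear codes \cite{Zhang}.

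\begin{lemma}\label{linked}
Suppose a code has a confusion with both errors supported in a set $A$ that is not linked. Then it has one with both errors supported in a smaller linked set. If $z'=0$ in the first confusion, then $z'=0$ in the second.
\end{lemma}
\begin{IEEEproof}
By Menger's theorem, some $A'$ with $|A'|<|A|$ meets all $A$--$\In(t)$ paths. In each execution, keep the symbols delivered on $A'$ and remove all errors outside $A'$. An edge outside $A'$ with its head in $W_{A'}$ is not in $A$, and its tail is in $W_{A'}$. So the nodes of $W_{A'}$, including $t$, receive what they received before. Repeat until the set is linked.
\end{IEEEproof}

\subsection{Templates}
A \emph{template of width $b$} is a linear network code over $\QQ$ in which each edge carries a vector in $\QQ^b$. It is given by the equation
\[
y=uB+y\Lambda+z,
\]
where the row vector $u\in\QQ^r$ is the input and $y,z\in(\QQ^b)^E$. The matrix $B$ is zero outside the columns of $\Out(s)$. The $(e',e)$ block of $\Lambda$ is zero unless $e'$ enters the tail of $e$. We require that $M=(I-\Lambda)^{-1}$ exist, so that $y=(uB+z)M$.

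Let $A=A_1\sqcup A_2$. We say that the template is a template \emph{for $(A_1,A_2)$} if $z\mapsto(zM)_{\In(t)}$ is injective on the vectors supported on $A$. Let $D$ then be the space of all $u$ such that $(uB-z)M$ vanishes on $\In(t)$ for some $z$ supported on $A$. This $z$ is unique and linear in $u$. Write $z=z_1+z_2$ with $z_i$ supported on $A_i$, and define three linear maps on $D$:
\[
h(u)=uBM,\qquad p(u)=(uB-z)M,\qquad g(u)=(z_1-z_2)M .
\]
If $A_2=\emptyset$, then $h=p+g$.

We regard the coordinates of $u$ as arriving at $s$ on error-free virtual edges, on which $h=p=u$ and $g=0$. A \emph{probe} is a linear form in the coordinates carried by the edges, virtual or not, that enter a single node of $W_A$.

\begin{definition}[Chain and Value]
A \emph{chain} of length $m$ consists of probes $\varphi_1,\dots,\varphi_m$ and vectors $u_1,\dots,u_m\in D$ such that
\[
\varphi_i(p(u_i))\ne0,\qquad\varphi_i(g(u_i))\ne0,\qquad
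\varphi_i(h(u_j))=\varphi_i(p(u_j))=\varphi_i(g(u_j))=0\quad(j>i).
\]
The \emph{value} of the template is $\codim D$ plus the greatest length of a chain.
\end{definition}

The next lemma allows us to design a separate template for each error pattern. Its use of the first coefficient at which two messages differ is analogous to the digit arguments for solution-free sets in \cite{Ruzsa}.

\begin{lemma}[Coding Lemma]\label{code}
Let $b,r$ be positive integers. Let $\mathcal P$ be a set of pairs $(A_1,A_2)$ of disjoint edge sets with $|A_1\cup A_2|<\lambda$. Suppose that each pair has a template of width $b$ and value at least $r$. Then there are codes with rates tending to $r/b$ such that, for every pair in $\mathcal P$:
\begin{enumerate}
\item[a)] there is no confusion with $\supp z\subseteq A_1$ and $\supp z'\subseteq A_2$;
\item[b)] if its template has $\codim D\ge r$, there is no confusion with both errors supported in $A_1\cup A_2$.
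\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The vectors of a chain are linearly independent. For each template, list a basis of a complement of $D$, followed by the vectors of a longest chain. Restrict the input to the span of the first $r$ of these. Every template now has input space $\QQ^r$, and the vectors of a chain form a basis of $D$. In case b), $D=0$.

\emph{Step 1: Interpolation.} Give each pair its own nonzero rational number $\theta_0$. Choose polynomial matrices $B(\theta)$ and $\Lambda(\theta)$, with the zero patterns above, that vanish at $0$ and equal the template of each pair at its $\theta_0$. After rescaling $\theta$, their coefficients are integers. From now on $B$, $\Lambda$ and $M$ are matrices over $\QQ(\theta)$.

For a pair $(A_1,A_2)$ with union $A$, consider the linear system in $(x,x',y,y')$
\begin{equation}\label{system}
y_e=(xB+y\Lambda)_e\ \ (e\notin A_1),\qquad
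y'_e=(x'B+y'\Lambda)_e\ \ (e\notin A_2),\qquad
y_e=y'_e\ \ (e\in\In(t)).
\end{equation}
The matrix $M$ has no pole at $\theta_0$, and its block from $A$ to $\In(t)$ has full row rank there. That block therefore has a right inverse with no pole at $\theta_0$. Hence every solution of \eqref{system} over $\QQ(\theta)$ has the form
\begin{equation}\label{solution}
y=(xB+z_1)M,\qquad y'=(x'B-z_2)M,\qquad z_1+z_2=(x'-x)Z,
\end{equation}
where $z_i$ is supported on $A_i$ and $Z$ is a fixed matrix with no pole at $\theta_0$. In particular $(y,y')=(x,x')\Gamma$ for a fixed matrix $\Gamma$.

A linear form that vanishes on all solutions of a system is a linear combination of its equations. So there is a nonzero $\delta\in\ZZ[\theta]$, common to all pairs, such that $\delta\Gamma$ has entries in $\ZZ[\theta]$ and each entry of $\delta\big((y,y')-(x,x')\Gamma\big)$ is a $\ZZ[\theta]$-combination of the equations \eqref{system}.

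In case b), the map $(u,z)\mapsto((uB-z)M)_{\In(t)}$, for $z$ supported on $A$, is injective at $\theta_0$ and hence over $\QQ(\theta)$. Then \eqref{system}, with $A$ in place of both $A_1$ and $A_2$, forces $x=x'$. We choose $\delta$ so that the entries of $\delta(x-x')$ are $\ZZ[\theta]$-combinations of those equations as well.

\emph{Step 2: The code.} Let $\nu,N$ be positive integers and $H=2^N$. A message $x$ consists of $r$ polynomials of degree less than $\nu$, whose coefficients are vectors in $\{0,\dots,H-1\}^N$. Matrices act on each of the $N$ components separately.

Call an integer polynomial \emph{small} if its degree is less than $\nu+\kappa$ and its coefficients are less than $\kappa H/2$ in absolute value. Choose the integer $\kappa$, independently of $\nu$ and $N$, so that the following are small for all messages and pairs: $\delta x$, $\delta(x-x')$, $(x,x')\delta\Gamma$, and the difference of the two sides of each equation in \eqref{system} at $(\delta x,\delta x',(x,x')\delta\Gamma)$. Take a prime $\ell$ with $\kappa H<\ell\le2\kappa H$, and put
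\[
\mathcal R=\mathbb F_\ell[\theta]/(\theta^{\nu+\kappa}).
\]
A small polynomial is determined by its image in $\mathcal R$.

In the first phase the network computes $y=xB+y\Lambda$ over $\mathcal R$, sending the coefficients of $\theta^i$ in round $i$. This is causal because $\Lambda(0)=0$. Each residue takes $\lceil\log_q\ell\rceil$ symbols, and an invalid word is read as $0$.

Each node then multiplies every received $y_e$ by $\delta$ in $\mathcal R$. It lifts the result to $\hat y_e$, with degree less than $\nu+\kappa$ and integer coefficients in $(-\ell/2,\ell/2)$. The source also forms $\hat x=\delta x$. The \emph{report} of a node lists all inner products, over $\ZZ$, between the coefficient vectors in $\ZZ^N$ of its lifted polynomials, including $\hat x$ at $s$. In the second phase, each report is relayed separately along every path from its node to $t$. Unused slots carry zeros.

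For fixed $\nu$, a message has $r\nu N^2$ bits. Each edge carries $b(\nu+\kappa)N^2+O(N)$ bits in the first phase and $O(N)$ bits in the second. Letting $N$ and then $\nu$ grow, the rate tends to $r/b$.

\emph{Step 3: A confusion gives an exact solution.} In case b), a confusion gives $\delta(x-x')=0$ in $\mathcal R$. This polynomial is small, so $x=x'$, a contradiction.

Now suppose there is a confusion as in a). Its first-phase signals satisfy \eqref{system} over $\mathcal R$. Hence $(\hat y,\hat y')=(x,x')\delta\Gamma$ in $\mathcal R$, and by smallness over $\ZZ$. By smallness again, $(\hat x,\hat x',\hat y,\hat y')$ satisfies \eqref{system} over $\ZZ[\theta]$, so it has the form \eqref{solution}.

Every node of $W_A$ has the same report in both executions. For $t$ this is clear, and any other node of $W_A$ has a path to $t$ that is free of errors in both. Also $s\in W_A$, because $|A|<\lambda$.

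\emph{Step 4: The reports cannot agree.} Let $[\,\cdot\,]_j$ denote the coefficient of $(\theta-\theta_0)^j$. Take the least $j$ with $U=[\hat x'-\hat x]_j\ne0$, and view $U$ as an $N\times r$ matrix. By \eqref{system} and \eqref{solution}, the rows of $U$ lie in $D$ and
\begin{equation}\label{lowest}
[\hat y'-\hat y]_j=p(U),\qquad
[\hat y'+\hat y]_j=[(\hat x+\hat x')BM]_j+g(U),\qquad
[(\hat x'-\hat x)BM]_j=h(U).
\end{equation}
On the virtual edges, $\hat y$ and $\hat xBM$ both mean $\hat x$.

Write $U=\sum_i\mathbf v_iu_i$ with columns $\mathbf v_i\in\QQ^N$. Take the least $i$ with $\mathbf v_i\ne0$, and put $\mathbf v=\mathbf v_i$ and $\varphi=\varphi_i$. The chain conditions give scalars $\alpha,\pi,\gamma$ with $\pi\gamma\ne0$ and
\[
\varphi(h(U))=\alpha\mathbf v,\qquad\varphi(p(U))=\pi\mathbf v,\qquad\varphi(g(U))=\gamma\mathbf v .
\]
Let $\psi$ be a linear form on $\QQ^r$ that is $1$ at $u_i$ and $0$ at the other chain vectors. Put $L_0(\hat x)=\psi([\hat x]_j)$ and $L_1(\hat x)=\varphi([\hat xBM]_j)$. Both are fixed rational combinations of the coefficient vectors of $\hat x$. From $\hat x$ to $\hat x'$ they change by $\mathbf v$ and $\alpha\mathbf v$, respectively. Let $\sigma_l=L_l(\hat x)+L_l(\hat x')$ for $l=0,1$.

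The report of $s$ determines $\langle L_0,L_0\rangle$ and $\langle L_0,L_1\rangle$. Their equality in the two executions says that
\[
\langle\mathbf v,\sigma_0\rangle=0,\qquad\langle\mathbf v,\sigma_1\rangle+\alpha\langle\mathbf v,\sigma_0\rangle=0 .
\]
Thus $\langle\mathbf v,\sigma_1\rangle=0$. The report of the node of $\varphi$ determines $\|\varphi([\hat y]_j)\|^2$. So by \eqref{lowest},
\[
0=\|\varphi([\hat y']_j)\|^2-\|\varphi([\hat y]_j)\|^2=\langle\pi\mathbf v,\sigma_1+\gamma\mathbf v\rangle=\pi\gamma\|\mathbf v\|^2 .
\]
This contradiction proves the lemma.
\end{IEEEproof}

\subsection{Generic Coefficients}
Call a width-one matrix $\Lambda$ \emph{generic} if $M$ exists and, for all $I,O\subseteq E$, the rank of the block $M[I,O]$ is at least the greatest number of edge-disjoint $I$--$O$ paths. By Menger's theorem, all $I$--$O$ paths are then met by a set of at most ${\rm rank}\,M[I,O]$ edges.

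Generic rational matrices exist, by the argument of \cite{KM}. Given disjoint paths, put coefficient $1$ along them and $0$ elsewhere. The minor of $M$ indexed by their first and last edges is then $1$, so it is a nonzero rational function of the coefficients. Only finitely many such functions need to be nonzero.

\section{Capacities and the Network Topology}\label{topology}
In this section we use the width-one template with generic $\Lambda$, input space $\QQ^{\Out(s)}$, and $B$ the inclusion. If $A$ is linked, this is a template for every partition of $A$. The space $D$ and the map $p$ do not depend on the partition. Let $Y_s$ and $Y_A$ be the row spaces of $M[\Out(s),\In(t)]$ and $M[A,\In(t)]$. Then
\begin{equation}\label{codim}
\codim D=\dim Y_s-\dim(Y_s\cap Y_A)\ge\lambda-|A| .
\end{equation}

\begin{lemma}\label{greedy}
If $A$ is linked, the template has a chain for $(A,\emptyset)$ whose length $m$ satisfies $\codim D+2m\ge\beta_{|A|}$.
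\end{lemma}
\begin{IEEEproof}
Start with $D'=D$. Say that $p$ or $g$ \emph{vanishes at} a node if, throughout $D'$, it is zero on all edges entering that node. Suppose that neither vanishes at some node of $W_A$. A rational vector space is not the union of two proper subspaces. So there are a probe $\varphi$ at that node and $u\in D'$ with $\varphi(p(u))\ne0$ and $\varphi(g(u))\ne0$. Append them to the chain, and replace $D'$ by the common kernel of $\varphi\circ p$ and $\varphi\circ g$ in $D'$. Since $h=p+g$, this builds a chain. When the process stops, after $m$ steps, $\codim D'\le\codim D+2m$.

Let $S$ be the set of nodes of $W_A\setminus\{t\}$ at which $g$ vanishes. Then $p$ vanishes at every node of $W_A\setminus S$, including $t$. If $s\in W_A$ then $s\in S$, because $p$ vanishes at $s$ only when $D'=0$.

Let $O$ be the set of edges outside $A$ that join $S$ and $W_A\setminus S$, in either direction. For $e\notin A$, the values $p_e$ and $g_e$ are linear functions of the values of $p$ and $g$, respectively, entering the tail of $e$. Hence, for inputs in $D'$, both $p$ and $g$ are zero on $O$, and so is $h$. Thus ${\rm rank}\,M[\Out(s),O]\le\codim D'$.

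By genericity, a set $K$ of at most $\codim D'$ edges meets all $\Out(s)$--$O$ paths. Every live edge of $(A,K)$ has both ends in $W_A$ and lies outside $A\cup O$. So $(A,K)$ is blocking.
\end{IEEEproof}

\begin{theorem}\label{half}
For every network and $0\le d<\lambda$,
\[
\left\lceil\frac{\lambda-d+\beta_d}{2}\right\rceil\le\Cp(0,d)\le\beta_d .
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is Lemma~\ref{blocking}. By \eqref{codim} and Lemma~\ref{greedy}, every pair $(A,\emptyset)$ with $A$ linked and $|A|\le d$ has a template of value at least $(\lambda-d+\beta_d)/2$. Values are integers. Apply Lemmas~\ref{code} and~\ref{linked}.
\end{IEEEproof}

\begin{theorem}\label{dichotomy}
Let $1\le k<\lambda$. Then $\Cp_{\rm er}(k)=\lambda-k$. Moreover, for all $c,c'\ge0$ with $2c+c'=k$:
\begin{enumerate}
\item if the network has a closed $k$-set, then $\Cp(c,c')=\lambda-k$;
\item otherwise, $\Cp(c,c')\ge\lambda-k+1$.
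\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By \eqref{codim}, Lemma~\ref{code}b) applies with $r=\lambda-k$ to all linked sets of size at most $k$. With Lemma~\ref{linked}, this gives $\Cp(c,c')\ge\Cp_{\rm er}(k)\ge\lambda-k$. The formula for $\Cp_{\rm er}$ now follows from \eqref{erasure}, and 1) follows from Lemma~\ref{triple} with $J=\emptyset$.

For 2), put $r=\lambda-k+1$, so that $\beta_k\ge r$ by Lemma~\ref{closed}. We claim that every partition $(A_1,A_2)$ of a linked $k$-set $A$ has a template of value at least $r$. By \eqref{codim} we may assume $\codim D=\lambda-k$. Then \eqref{codim} forces $Y_A\subseteq Y_s$. So, as $u$ runs over $D$, the vector $z$ runs over all vectors supported on $A$, and so does $z_1-z_2$.

By Lemma~\ref{greedy}, $(A,\emptyset)$ has a nonempty chain. Hence there is a probe $\varphi$ such that neither $\varphi(p(u))$ nor $\varphi(zM)$ is identically zero on $D$. Then $\varphi((z_1-z_2)M)$ is not identically zero either. This gives a chain of length one for $(A_1,A_2)$ and proves the claim.

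Apply Lemma~\ref{code} to these partitions together with all linked sets of size less than $k$. For the latter, b) holds by \eqref{codim}. Suppose there is a confusion with $w(z)\le c$ and $w(z')\le c+c'$. If the union of the supports is a linked $k$-set, the supports are disjoint, contradicting a). Otherwise, using Lemma~\ref{linked} if necessary, there is a confusion supported in a linked set of size less than $k$, contradicting b).
\end{IEEEproof}

So, for $1\le c<\lambda/2$, the capacities for correcting $c$ errors, detecting $2c$ errors and correcting $2c$ erasures all coincide if and only if there is a closed $2c$-set. For fixed $k$, closed $k$-sets can be found in polynomial time. For each $A$, compute a minimum cut of $G-A$ in which the edges reachable from $A$ have infinite capacity.

\begin{corollary}\label{single}
If $\lambda\ge3$, then $\Cp(1,0)$ equals $\lambda-2$ when there is a closed $2$-set and $\lambda-1$ otherwise. If $\lambda\ge2$, then $\Cp(0,1)$ equals $\lambda-1$ when there is a closed $1$-set and $\lambda$ otherwise. For smaller $\lambda$ the respective capacity is zero.
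\end{corollary}
\begin{IEEEproof}
Combine Theorem~\ref{dichotomy} with \eqref{erasure}. For the last statement, use Lemma~\ref{triple} with $A$ a minimum cut.
\end{IEEEproof}

\begin{corollary}\label{plusone}
If $1\le c<\lambda/2$, then $\Cp(0,c+1)\ge\Cp(c,0)$.
\end{corollary}
\begin{IEEEproof}
If there is a closed $(c+1)$-set, Lemma~\ref{triple} gives $\Cp(c,0)\le\lambda-c-1=\Cp(0,c+1)$. Otherwise $\Cp(0,c+1)\ge\lambda-c\ge\Cp(c,0)$.
\end{IEEEproof}

For $c=1$, this says that at the level of capacities no network forces the behavior of the example in \cite{YYZ}.

\section{The Relation Between Error Correction and Error Detection}\label{relation}
\subsection{A Lower Bound on the Optimal Detection Distance}
We use two theorems on matroids \cite[Chs.~41 and 42]{Sch}.
\begin{itemize}
\item \emph{Intersection.} For matroids with rank functions $r_1,r_2$ on a finite set $\Omega$, the largest common independent set has size $\min_{\Omega'\subseteq\Omega}\big(r_1(\Omega')+r_2(\Omega\setminus\Omega')\big)$.
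\item \emph{Union.} For a matroid with rank function $r_1$ on $\Omega$, the largest union of two independent sets has size $\min_{\Omega'\subseteq\Omega}\big(|\Omega\setminus\Omega'|+2r_1(\Omega')\big)$.
\end{itemize}

\begin{lemma}\label{twolayer}
Let $R\ge1$ be an integer and let $A$ be linked with $|A|\le2(\lambda-R)$. Then either $(A,\emptyset)$ has a template of width two and value at least $2R$, or there is a separating triple $(A',J,K)$ with
\[
|K|\le R-1,\qquad|A'|+2|J|\le3|A|-2(\lambda-R).
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Opening the edges of $A$.} Form a graph $G^\circ$ by replacing each $a\in A$ with two edges. The edge $a^-$ goes from the tail of $a$ to a new node, and $a^+$ goes from another new node to the head of $a$. Give $G^\circ$ generic width-one coefficients.

Let $P(u)$ be the signal on $G^\circ$ produced by the source input $u\in X=\QQ^{\Out(s)}$. Let $Q(\omega)$ be the signal produced by placing $\omega\in\QQ^A$ on the edges $a^+$. Let $P_t$ and $Q_t$ be their restrictions to $\In(t)$. Since $A$ is linked, $Q_t$ is injective. Put
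\[
f={\rm rank}\,P_t,\qquad X_0=\ker P_t .
\]

Take $\lambda$ edge-disjoint paths from $s$ to $t$ in $G$. At least $\lambda-|A|$ of them avoid $A$, so $f\ge\lambda-|A|$. Stopping each path at its first edge in $A$, if it has one, shows that $P_t$ and the forms $P(\cdot)_{a^-}$ together have rank at least $\lambda$. So at least $\lambda-f$ of these forms are independent on $X_0$. Starting each path at its last edge in $A$ shows likewise that at least $\lambda-f$ of the vectors $Q_t(\mathbf 1_a)$ are independent modulo the image of $P_t$.

Let $A^*$ be the intersection of these two subsets of $A$. It has both independence properties, and
\begin{equation}\label{Astar}
|A^*|\ge2(\lambda-f)-|A| .
\end{equation}

\emph{Step 2: The template.} Use two layers, each with the coefficients of $G^\circ$, and inputs $u=(u^1,u^2)\in X^2$. The edges of $A\setminus A^*$ transmit zero. For $a\in A^*$, the tail computes the value $o$ that layer $1$ would put on $a^-$, and transmits $\varepsilon o\,(1,\xi_a)$. The rational numbers $\xi_a$ are specified in Step~4. The matrix $I-\Lambda$ is invertible at $\varepsilon=0$, and we fix a rational $\varepsilon\ne0$ at which it is invertible.

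Suppose the errors are supported on $A$. Reading $a$ as $a^+$, layer $i$ of the signal is $P(u^i)+Q(\omega^i)$, where $\omega^i$ lists its values on $A$. The errors can give $\omega^1$ and $\omega^2$ any values. Since $Q_t$ is injective, this is a template for $(A,\emptyset)$. Its space $D$ consists of the $u$ for which $Q_t(\omega^i)=-P_t(u^i)$ is solvable for $i=1,2$. Layer $i$ of $p(u)$ is then $P(u^i)+Q(\omega^i)$. In particular $X_0^2\subseteq D$.

Each coordinate on an edge of $A\setminus A^*$ is a probe. There $h=0$, so $g=-p$, and $p$ is an entry of $\omega^1$ or $\omega^2$. If all these entries are zero, both $\omega^i$ are supported on $A^*$. The second independence property then gives $\omega^i=0$ and $u\in X_0^2$. Conversely, the entries are zero on $X_0^2$.

Hence some of these probes give a basis of the dual of $D/X_0^2$. With dual vectors they form a chain, which can be continued by any chain whose vectors lie in $X_0^2$. Its length plus $\codim D$ equals $\codim X_0^2=2f$.

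\emph{Step 3: Continuing the chain.} Let $u\in X_0^2$. Then $p(u)=(P(u^1),P(u^2))$ is zero on $A$. From $p=uB+p\Lambda-z$ we get
\[
z_a=\varepsilon P(u^1)_{a^-}(1,\xi_a)\quad(a\in A^*),\qquad z_a=0\quad(a\in A\setminus A^*).
\]
Let $\Xi$ be the space of vectors supported on $A^*$ whose $a$-component is a multiple of $(1,\xi_a)$ for each $a$. By the first independence property, $z$ runs over all of $\Xi$.

The restriction of $g=zM$ to $A$ also lies in $\Xi$. It determines $g$, and hence $z$, so it too runs over all of $\Xi$. Therefore
\[
g(u)=(Q(\tau),Q(\xi\tau)),
\]
where $u^1\mapsto\tau$ is a linear map from $X_0$ onto $\QQ^{A^*}$ and $(\xi\tau)_a=\xi_a\tau_a$. Thus $g$ depends only on $u^1$, while layer $2$ of $p$ depends only on $u^2$.

Let $\Omega$ be the set of triples $(e,e',i)$, where $e$ and $e'$ enter the same node of $W_A$ and $i\in\{1,2\}$. Virtual edges are included, one for each coordinate of $X$. The \emph{first form} of a triple is $P(\cdot)_e$ on $X_0$. Its \emph{second form} is layer $i$ of $(Q(\tau),Q(\xi\tau))$ on $e'$, as a function of $\tau$. These define two linear matroids on $\Omega$.

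Let $(e_l,e'_l,i_l)$, $1\le l\le m$, be a largest common independent set, and define probes
\[
\varphi_l(y)=y^2_{e_l}+\eta\,y^{i_l}_{e'_l}.
\]
For all but finitely many rational $\eta$, the forms $\varphi_l\circ p$ are independent on $\{0\}\times X_0$, as is seen at $\eta=0$. For all but finitely many $\eta$, the forms $\varphi_l\circ g$ are independent on $X_0^2$, as is seen when $\eta\to\infty$. The latter forms vanish on $\{0\}\times X_0$. So for a suitable $\eta$ all $2m$ forms are independent on $X_0^2$.

Choose $u_1,\dots,u_m\in X_0^2$ such that $\varphi_l(p(u_j))$ and $\varphi_l(g(u_j))$ are $1$ for $j=l$ and $0$ otherwise. This continues the chain, so the value is at least $2f+m$. We may therefore assume that
\begin{equation}\label{fail}
2f+m\le2R-1 .
\end{equation}

\emph{Step 4: The separating triple.} Take a set $\Omega'$ attaining the minimum in the intersection theorem. Let $T$ be the set of nodes of $W_A$ whose first forms all lie in the span of the first forms of $\Omega'$. Put $S=W_A\setminus T$. We have $t\in T$, since $P_t$ is zero on $X_0$.

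At a node of $S$, some entering edge $e$ has its first form outside that span. Then every triple $(e,e',i)$ lies in $\Omega\setminus\Omega'$. So every second form at that node is the second form of an element of $\Omega\setminus\Omega'$. Let $\rho_1$ be the rank of the first forms at $T$, and $\rho_2$ the rank of the second forms at $S$. We have shown that
\begin{equation}\label{ranks}
\rho_1+\rho_2\le m .
\end{equation}

If $s\in T$, the virtual edges give $\rho_1=\dim X_0\ge\lambda-f$. Then $2R-1\ge\lambda+f\ge2\lambda-|A|$, contrary to the hypothesis. So $s\notin T$.

The restriction of $P$ to $\In(T)$ has rank $f+\rho_1$. By genericity, a set $K_0$ of at most $f+\rho_1$ edges meets all paths from $s$ to $T$ in $G^\circ$. Take $K_0$ minimal. Then $K_0\subseteq E\setminus A$, and each of its edges lies on such a path that meets $K_0$ only once. The tail of that edge is therefore in $W_A$ but not in $T$, so it is in $S$. Also $A\cup K_0$ is a cut of $G$.

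Let $Q_a$ be the restriction of $Q(\mathbf 1_a)$ to $\In(S)$. Then $\rho_2$ is the rank of the matrix with rows $(Q_a,\xi_aQ_a)$, $a\in A^*$. Suppose $I_1,I_2\subseteq A^*$ are disjoint and each indexes an independent set of vectors $Q_a$. By Laplace expansion, some maximal minor of the rows $I_1\cup I_2$ has a nonzero coefficient at $\prod_{a\in I_2}\xi_a$. We choose $\xi$ in advance so that these finitely many minors are nonzero, for all possible $S,I_1,I_2$.

The union theorem and genericity now give $A'\subseteq A^*$ and an edge set $J_0$ of $G^\circ$ such that
\[
|A^*\setminus A'|+2|J_0|\le\rho_2
\]
and $J_0$ meets all $\{a^+:a\in A'\}$--$\In(S)$ paths in $G^\circ$. If $a^+\in J_0$ for some $a\in A'$, delete $a^+$ from $J_0$ and $a$ from $A'$; both properties persist. No other new edge lies on these paths, so we may assume $J_0\subseteq E\setminus A$.

Put $J_1=J_0\cup(A\setminus A')$. Consider an $A'$--$K_0$ path in $G$ avoiding $J_1$. Its part from its last edge in $A$ to the tail of its final edge gives a path in $G^\circ$ that $J_0$ must meet. So no such path exists, and $(A',J_1,K_0\setminus J_1)$ is a separating triple. By \eqref{Astar}, \eqref{fail} and \eqref{ranks},
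\begin{align*}
|A'|+2|J_1|&=2|A|-|A^*|+|A^*\setminus A'|+2|J_0|\\
&\le3|A|-2\lambda+2f+\rho_2\\
&\le3|A|-2(\lambda-R)-\rho_1-1 .
\end{align*}
Finally, move edges from $K_0\setminus J_1$ to $J_1$ until at most $R-1$ remain. The triple stays separating. At most $\max(0,f+\rho_1-R+1)$ edges are moved. Since $2f+\rho_1\le2R-1$, twice this number is at most $\rho_1+1$. The lemma follows.
\end{IEEEproof}

\begin{theorem}\label{law}
Consider any network and any integer $1\le R\le\lambda$. Every code of rate greater than $R-1$ satisfies
\begin{equation}\label{main}
d_0^{\min}\le3\,d_1^*(R)-2(\lambda-R).
\end{equation}
Consequently, $\Cp(0,\lfloor4c/3\rfloor)\ge\Cp(c,0)$ for every $c\ge0$.
\end{theorem}
\begin{IEEEproof}
Put $d=d_1^*(R)$. Lemma~\ref{triple}, applied to a minimum cut, gives $d_0^{\min}\le\lambda$ and $d_0^{\min}\le2(\lambda-R+1)$. The first bound proves \eqref{main} if $d=\lambda$, and the second proves it if $d>2(\lambda-R)$.

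Assume that $d<\lambda$ and $d\le2(\lambda-R)$. Suppose every linked set of size at most $d$ had a template of width two and value at least $2R$. Then Lemmas~\ref{code} and~\ref{linked} would give $\Cp(0,d)\ge R$, contradicting the definition of $d$. So the second alternative of Lemma~\ref{twolayer} holds for some $A$ with $|A|\le d$. Lemma~\ref{triple} now gives \eqref{main}.

For the last statement, assume $\Cp(c,0)>0$ and put $R=\lceil\Cp(c,0)\rceil$. Then $\lambda-R\ge c$ by \eqref{erasure}. Some code of rate greater than $R-1$ has $d_0^{\min}\ge2c+1$. Hence $3d_1^*(R)\ge4c+1$, so $d_1^*(R)-1\ge\lfloor4c/3\rfloor$ and $\Cp(0,\lfloor4c/3\rfloor)\ge R$.
\end{IEEEproof}

\subsection{The Constant $4/3$ Is Optimal}
The code below separates a short list of candidates by a short feedback message. This is a standard device; see for example \cite{GGZ}.

\begin{theorem}\label{sharp}
For every $c\ge1$ there is a network with five nodes in which
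\[
\Cp(c,0)=\lambda-c\qquad\text{and}\qquad\Cp(0,\lceil4c/3\rceil+1)\le\lambda-c-1 .
\]
\end{theorem}
\begin{IEEEproof}
Put $m=\lceil c/3\rceil$, $d=c+m+1=\lceil4c/3\rceil+1$ and $\lambda=d+2c+1$. The nodes are $s,v_1,v_2,v_3,t$. There are three sets of parallel edges:
\[
E_1:\ d\text{ edges }v_1\to v_2,\qquad
E_2:\ 2c+1\text{ edges }s\to v_3,\qquad
E_3:\ m\text{ edges }t\to s .
\]
There are also five bundles of $(2c+1)\lambda$ parallel edges each:
\[
s\to v_1,\qquad v_2\to v_1,\qquad v_2\to t,\qquad v_3\to s,\qquad v_3\to t .
\]
The set $E_1\cup E_2$ is a minimum cut, of size $\lambda$.

For $A=E_1$ and $K=E_2\cup E_3$, the only live edges go from $v_2$ to $t$. So Lemma~\ref{blocking} gives $\Cp(0,d)\le2c+1+m=\lambda-c-1$.

By \eqref{erasure}, it remains to correct $c$ errors at rates tending to $\lambda-c$. With repetition and majority vote, each bundle carries $\lambda$ streams without error. Take a Reed--Solomon code over $\mathbb F_{q^n}$ of length $\lambda$, dimension $\lambda-c$ and distance $c+1$. Index its coordinates by $E_1\cup E_2$, and proceed as follows.
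\begin{enumerate}
\item The source gives $v_1$ the coordinates for $E_1$, and each coordinate is sent on its edge. Nodes $v_2$ and $v_3$ forward what they receive to $t$, and return it to $v_1$ and $s$, respectively. So $v_1$ and $s$ learn which of their coordinates arrived wrong.
\item The sink lists the codewords within distance $c$ of the received word. There are at most $\binom{\lambda}{c}$ of them. For each two, it picks a $q$-ary position where they differ. It sends this list of positions, the \emph{query}, on every edge of $E_3$.
\item On every edge of $E_1$, node $v_1$ sends the set of its coordinates that arrived wrong. On every edge of $E_2$, the source sends its own such set, the $m$ queries as received, and its codeword's symbols at the queried positions. All this is forwarded to $t$.
\end{enumerate}
Steps 2) and 3) take $O(\log n)$ symbols per edge, so the rate tends to $\lambda-c$.

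Suppose there is a confusion with $w(z),w(z')\le c$. Let $I$ and $I'$ be the sets of coordinates that arrived wrong in Step 1). Each has size at most $c$, and $|I\cup I'|\ge c+1$. Hence $I\ne I'$.

Some edge of $E_2$ is free of errors in both executions, so the source sends the same data in Step 3) of both. Thus $I\cap E_2=I'\cap E_2$, and $v_1$ sends different data in the two executions. Therefore every edge of $E_1$ is in error in at least one of them.

The query is the same in both executions, and both codewords are in the sink's list. Suppose an edge of $E_3$ were free of errors in one execution. Then the source's common data would contain the true query, on which the two codewords give different answers. So every edge of $E_3$ is in error in both executions. It follows that
\[
2c\ge w(z)+w(z')\ge d+2m=c+3m+1\ge2c+1,
\]
a contradiction.
\end{IEEEproof}

\section{A Toy Example}\label{toy}
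The Singleton bound can fail even when no edge enters the source or leaves the sink. Let $\lambda\ge3$, and take nodes $v_i,v_i'$ with indices modulo $\lambda$. For each $i$, take two edges $s\to v_i$, one edge $v_i\to v_i'$, two edges $v_i'\to t$, and one edge $v_i'\to v_{i+1}$.

The edges $v_i\to v_i'$ form the only minimum cut, and they all lie on one cycle. So there is no closed $k$-set for $1\le k<\lambda$.

For $1\le d<\lambda$, let $A$ consist of the edges $v_i\to v_i'$ with $1\le i\le d$. Let $K$ consist of the other edges of the cut together with $v_d'\to v_{d+1}$. The live edges are $s\to v_i$ for $d<i\le\lambda$ and $v_i'\to t$ for $1\le i\le d$. Hence $(A,K)$ is blocking. Lemma~\ref{blocking}, Theorem~\ref{dichotomy} and Corollary~\ref{single} give
\[
\Cp(0,d)=\lambda-d+1\quad(1\le d<\lambda),\qquad\Cp(1,0)=\lambda-1 .
\]
In particular, detecting one error costs nothing in capacity. By Remark~\ref{errlin}, error-linear codes are limited to $\lambda-d$ and $\lambda-2$, respectively.

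\section{Conclusion}\label{end}
We have compared error correction and error detection for the best codes on a single-source, single-sink network with unit-capacity edges and a fixed set of corrupted edges. The number of errors that can be detected in every such network, at the capacity for correcting $c$ errors, lies between $\lfloor4c/3\rfloor$ and $\lceil4c/3\rceil$. Closed sets in minimum cuts decide whether nonlinear codes can beat the Singleton bound. We have not determined $\Cp(c,c')$ in general, and three questions remain.
\begin{enumerate}
\item Does Theorem~\ref{law} hold with $\lceil4c/3\rceil$? It does when $3$ divides $c$, and for $c\le2$ by Corollary~\ref{plusone}.
\item Is $\Cp(0,d)=\beta_d$ in every network?
\item What is $\Cp(c,0)$ for $c\ge2$ when there is no closed $2c$-set?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{YC} R.~W. Yeung and N.~Cai, ``Network error correction, Part I: Basic concepts and upper bounds,'' and N.~Cai and R.~W. Yeung, ``Part II: Lower bounds,'' \emph{Commun. Inf. Syst.}, vol.~6, no.~1, 2006.
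\bibitem{YYN} S.~Yang, R.~W. Yeung, and C.~K. Ngai, ``Refined coding bounds and code constructions for coherent network error correction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{YYZ} S.~Yang, R.~W. Yeung, and Z.~Zhang, ``Weight properties of network codes,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{CY} Y.~Chen and R.~W. Yeung, ``On minimum distances for error correction and detection of generalized network code,'' arXiv:2604.00647, 2026.
\bibitem{KHEA} S.~Kim, T.~Ho, M.~Effros, and A.~S. Avestimehr, ``Network error correction with unequal link capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011; arXiv:1011.3870.
\bibitem{YHH} Y.~Yang, T.~Ho, and W.~Huang, ``Network error correction with limited feedback capacity,'' arXiv:1312.3823, 2013.
\bibitem{KTT} O.~Kosut, L.~Tong, and D.~Tse, ``Polytope codes against adversaries in networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
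\bibitem{BKR} A.~Beemer, A.~B. K{\i}l{\i}\c{c}, and A.~Ravagnani, ``Network decoding,'' arXiv:2205.14655, 2022.
\bibitem{FKW} X.~Fan, O.~Kosut, and A.~B. Wagner, ``Variable packet-error coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{Zhang} Z.~Zhang, ``Linear network error correction codes in packet networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{Ruzsa} I.~Z. Ruzsa, ``Solving a linear equation in a set of integers I,'' \emph{Acta Arith.}, vol.~65, 1993.
\bibitem{KM} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.
\bibitem{Sch} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{GGZ} M.~Gupta, V.~Guruswami, and R.~Y. Zhang, ``Binary error-correcting codes with minimal noiseless feedback,'' in \emph{Proc. ACM STOC}, 2023.
\end{thebibliography}
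\end{document}
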